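\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hG}{\widehat{G}}

\title{A Short Proof of Consistency for the\\ Kernelized Wasserstein Natural Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein natural gradient of an implicit model can be estimated by solving a quadratic problem over a small random subspace of a reproducing kernel Hilbert space. Arbel, Gretton, Li and Mont\'ufar introduced this estimator and obtained its convergence rate through operator concentration and perturbation bounds for projected inverses. We give an elementary proof of their theorem. After completing a square in the empirical objective, it remains to compute two variances and to exhibit one good function in the random subspace. The argument needs only second moments and covers the well-specified and misspecified cases together. It also shows that retuning the estimator improves the squared error from $N^{-2/(4+c)}$ to $N^{-2/(2+c)}$, where $N$ is the sample size and $c$ measures misspecification.
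\end{abstract}

\section{Introduction}

Natural gradient methods precondition the gradient of a loss by a metric on the underlying family of distributions \citep{Amari}. The Wasserstein metric \citep{LiMontufar} suits implicit models because it requires no density, but its information matrix is rarely available in closed form. \citet{Arbel} addressed this with the \emph{kernelized Wasserstein natural gradient} (KWNG), which restricts the dual form of the metric to a Nystr\"om subspace of a reproducing kernel Hilbert space (RKHS). Their main result, Theorem~7, gives a convergence rate even when the transport potentials lie outside the RKHS. \citet{Moskovitz} rely on this guarantee in an application to reinforcement learning.

The only proof we know is the original one, which builds on \citet{Rudi} and \citet{Sutherland}. It expresses the estimated metric through a projected inverse of an empirical covariance operator, introduces a population counterpart, and expands both the estimation error and the approximation error into products of operators. These are controlled by a bound on the Nystr\"om projector, two applications of an operator Bernstein inequality, and a vector Bernstein inequality that calls for moments of every order.

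In this paper, we work with the estimated metric as the \emph{value} of a maximization problem. We bound this value from above by completing a square, and from below by evaluating the objective at a single function. Both bounds are in the empirical norm, so an empirical operator is never compared with its population version. The probabilistic tools are the variance of a sample mean, the exchange of one basis function for another, and Markov's inequality. We use no result of \citet{Arbel}, and the only result on kernels that we quote is the reproducing property for derivatives.

The ingredients have precedents. Completing the square is standard in least squares, and \citet{Mroueh} uses it for the kernel Sobolev discrepancy. Comparing a Nystr\"om estimator with one well-chosen element of its subspace is also familiar; see \citet{DellaVecchia}, who rely on projection bounds in the style of \citet{Rudi}. Our exchange step is a stability argument for ridge regression \citep{Bousquet,Zhang}. The closest work is that of \citet{Mourtada}, who use exchangeability to remove matrix concentration from the analysis of ridge regression. For sampling with replacement, our Lemma~\ref{lem:nystrom} is, up to a constant, a case of their Lemma~3. We give a direct proof that also allows sampling without replacement. Our contribution is to show that these elementary facts suffice for KWNG.

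Section~\ref{sec:background} recalls the natural gradient and its estimator. Section~\ref{sec:results} states the theorem and the finite-sample inequality behind it. The assumptions are collected in Appendix~\ref{app:prelim} and the complete proofs in Appendix~\ref{app:proofs}. Appendix~\ref{app:boundary} is a comment on the boundary condition and is not needed for the proofs.

\section{The Wasserstein Natural Gradient and its Estimator}\label{sec:background}

We describe the target in Section~\ref{sec:wim} and the estimator in Section~\ref{sec:estimator}, in the setting of \citet{Arbel}. The parameter $\theta\in\R^q$ is fixed throughout.

\subsection{Information Matrix}\label{sec:wim}

Let $\rho_\theta$ be the law of $X=h_\theta(Z)$, where $Z\sim\nu$ and $h_\theta$ takes values in an open set $\Omega\subset\R^d$. Write $B(z)=\nabla_\theta h_\theta(z)\in\R^{d\times q}$. For $1\le s\le q$, the velocity field $\phi_s\in L_2(\rho_\theta)^d$ is the limit of gradients that solves $\partial_s\rho_\theta=-\operatorname{div}(\rho_\theta\phi_s)$ with Neumann boundary condition. Setting $\phi_u=\sum_s u_s\phi_s$ and $B_u(z)=B(z)u$ for $u\in\R^q$, the weak form of these equations is
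\begin{equation}\label{eq:weak}
\E\big[\nabla f(X)^\top\big(B_u(Z)-\phi_u(X)\big)\big]=0 .
\end{equation}
The test functions $f$ are smooth on $\Omega$, are bounded together with their gradients, and vanish outside a ball. As usual for a Neumann problem, they need not vanish near $\partial\Omega$. For $\Omega=\R^d$ they are exactly the functions in $C_c^\infty(\R^d)$.

\begin{definition}
The Wasserstein information matrix $G$ has entries $G_{ss'}=\E[\phi_s(X)^\top\phi_{s'}(X)]$. The Wasserstein natural gradient of a loss $\cL$ is $\nabla^W\cL(\theta)=G^{-1}\nabla\cL(\theta)$.
\end{definition}

As in the original paper, $G$ is taken to be invertible, so that the natural gradient exists.

\subsection{Nystr\"om Estimator}\label{sec:estimator}

Let $\cH$ be an RKHS on $\Omega$ with kernel $k$. Draw $Z_1,\dots,Z_N$ independently from $\nu$ and put $X_n=h_\theta(Z_n)$. Independently of the data, draw $M\le N$ indices $n_1,\dots,n_M$ uniformly from $\{1,\dots,N\}$, either with or without replacement. Draw also independent uniform coordinates $i_1,\dots,i_M\in\{1,\dots,d\}$. The Nystr\"om subspace is
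\[
\cH_M=\operatorname{span}\{\partial_{i_m}k(X_{n_m},\cdot):1\le m\le M\}.
\]
Given an estimate $\widehat{\nabla\cL(\theta)}$ of the Euclidean gradient, let
\[
\widehat{\mathcal U}(f)=\widehat{\nabla\cL(\theta)}+\frac1N\sum_{n=1}^N B(Z_n)^\top\nabla f(X_n).
\]
For $\lambda,\epsilon>0$ and a fixed diagonal matrix $D$ with positive diagonal, the KWNG estimator is
\begin{equation}\label{eq:estimator}
\begin{aligned}
\widehat{\nabla^W\cL(\theta)}&=\tfrac1\epsilon D^{-1}\widehat{\mathcal U}(\hat f),\\
\hat f&=\argmin_{f\in\cH_M}\ \frac1N\sum_{n=1}^N\|\nabla f(X_n)\|^2+\lambda\|f\|_\cH^2+\tfrac1\epsilon\,\widehat{\mathcal U}(f)^\top D^{-1}\widehat{\mathcal U}(f).
\end{aligned}
\end{equation}
The matrix formula in Proposition~5 of \citet{Arbel} is \eqref{eq:estimator} written in coordinates.

\section{Convergence of the Estimator}\label{sec:results}

Section~\ref{sec:variational} identifies the matrix that KWNG implicitly inverts, and Section~\ref{sec:theory} gives the rates. We write $\langle\cdot,\cdot\rangle_\nu$ and $\langle\cdot,\cdot\rangle_N$ for the population and empirical $L_2$ inner products of vector fields (Appendix~\ref{app:notation}).

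\subsection{Variational Formulation}\label{sec:variational}

The following is a variational form of Proposition~9 of \citet{Arbel}. We derive it from the first-order condition for \eqref{eq:estimator} in Appendix~\ref{app:expression}.

\begin{proposition}\label{prop:expression}
We have $\widehat{\nabla^W\cL(\theta)}=(\hG+\epsilon D)^{-1}\widehat{\nabla\cL(\theta)}$, where $\hG$ is the symmetric positive semi-definite matrix given by
\begin{equation}\label{eq:Ghat}
u^\top\hG u=\max_{f\in\cH_M}\Big\{2\langle B_u,\nabla f\rangle_N-\|\nabla f\|_N^2-\lambda\|f\|_\cH^2\Big\}.
\end{equation}
\end{proposition}

\subsection{Theory}\label{sec:theory}

Besides the regularity conditions (A)--(C) of Appendix~\ref{app:assumptions}, which follow from those of \citet{Arbel}, we make their approximation assumption.

\begin{assumption}\label{ass:approx}
For some $C>0$ and $c\ge0$, each $t>0$ and $1\le s\le q$ admit a function $f_s^t\in\cH$ with
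\[
\|\phi_s-\nabla f_s^t\|_\nu\le Ct,\qquad \|f_s^t\|_\cH\le Ct^{-c}.
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Fix $0<\delta<1$, and suppose that Assumption~\ref{ass:approx} and (A)--(C) hold.
\begin{enumerate}
\item[(i)] Let $\lambda$, $\epsilon$ and $M$ depend on $N$ in such a way that
\[
\Delta_N:=\epsilon+\frac1{\sqrt N}+\frac1{N\lambda}+\Big(\lambda+\frac dM\Big)^{\frac1{1+c}}\longrightarrow0 .
\]
For all large $N$, with probability at least $1-\delta$, we have $\|\widehat{\nabla^W\cL(\theta)}-\nabla^W\cL(\theta)\|=\mathcal O(\Delta_N)$.
\item[(ii)] In particular, let $b=\frac1{2+c}$, $M\sim dN^{\frac1{2b+1}}\log N$, $\lambda\sim N^{-\frac1{2b+1}}$ and $\epsilon\lesssim N^{-\frac b{2b+1}}$. For all large $N$, with probability at least $1-\delta$,
\[
\big\|\widehat{\nabla^W\cL(\theta)}-\nabla^W\cL(\theta)\big\|^2=\mathcal O\big(N^{-\frac2{4+c}}\big),
\]
with a constant that does not depend on $\delta$.
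\end{enumerate}
\end{theorem}

Part (ii) is Theorem~7 of \citet{Arbel}. The minus sign in the exponent of $\lambda$ is missing from their statement, but it is present in their proof. Part (i) has three further consequences, each obtained by substitution in $\Delta_N$.

\paragraph{Well-specified case.} If every $\phi_s$ is the gradient of an element of $\cH$, then Assumption~\ref{ass:approx} holds with $c=0$. The formulas for $M,\lambda,\epsilon$ in (ii), with any $b\in[\frac12,1]$, then give $\Delta_N^2=\mathcal O(N^{-2b/(2b+1)})$. This recovers Theorem~14 of \citet{Arbel} without its source condition.

\paragraph{Fewer basis points.} The rate in (ii) already holds with $M\sim dN^{\frac{1+c}{4+c}}$, in place of $dN^{\frac{2+c}{4+c}}\log N$.

\paragraph{A faster rate.} Taking $M\sim\lambda^{-1}\sim N^{\frac{1+c}{2+c}}$ and $\epsilon\lesssim N^{-\frac1{2+c}}$ gives a squared error $\mathcal O(N^{-\frac2{2+c}})$. For $c=0$ this is the parametric rate $1/N$, reached with about $\sqrt N$ basis points.

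\medskip
The theorem rests on one finite-sample inequality.

\begin{proposition}\label{prop:metric}
Assume (A) and (B). For $u\in\R^q$, let $V_u=\|B_u-\phi_u\|_\nu^2+\|\phi_u\|_\nu^2$. For every $g\in\cH$ and $\lambda>0$,
\[
\E\big|u^\top(\hG-G)u\big|\le\frac{d\kappa^2V_u}{N\lambda}+6\|\phi_u-\nabla g\|_\nu^2+\Big(3\lambda+\frac{9d\kappa^2}M\Big)\|g\|_\cH^2 .
\]
\end{proposition}

Both results are proved in Appendix~\ref{app:consistency}. The original analysis has $(N\lambda)^{-1/2}$ where this bound has $(N\lambda)^{-1}$. The gain comes from \eqref{eq:weak}, which makes the sampling noise enter the value \eqref{eq:Ghat} through its squared norm. On the other hand, we pass from expectation to probability by Markov's inequality, so our bound on $\|\hG-G\|$ scales as $1/\delta$, where concentration gives logarithmic dependence. In (ii) this affects only how large $N$ must be, which the original theorem leaves unspecified.

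\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Notation}\label{app:notation}

A function of $x$ is regarded as a function of $z$ through $x=h_\theta(z)$. For $\R^d$-valued functions $a,a'$ we set
\[
\langle a,a'\rangle_\nu=\E[a(Z)^\top a'(Z)],\qquad
\langle a,a'\rangle_N=\frac1N\sum_{n=1}^N a(Z_n)^\top a'(Z_n),
\]
with associated seminorms $\|\cdot\|_\nu$ and $\|\cdot\|_N$. Thus $u^\top Gu=\|\phi_u\|_\nu^2$. A norm without subscript is the Euclidean norm of a vector or the operator norm of a matrix. For $v\in\cH$, the operator $v\otimes v$ maps $f$ to $\langle f,v\rangle_\cH\,v$. The symbols $\partial_ik$ and $\partial_{i+d}k$ denote derivatives in the $i$th coordinate of the first and second argument. We use $\lesssim$ and $\sim$ for one-sided and two-sided bounds up to constants independent of $N$, $M$, $\lambda$ and $\epsilon$.

\subsection{Assumptions}\label{app:assumptions}

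\begin{enumerate}
\item[(A)] The set $\Omega$ is open and non-empty, $k\in C^2(\Omega\times\Omega)$, and there is $\kappa>0$ with $\partial_i\partial_{i+d}k(x,x)\le\kappa^2$ for all $x\in\Omega$ and $1\le i\le d$.
\item[(B)] $\E\|B(Z)\|^2<\infty$.
\item[(C)] For each $\delta\in(0,1)$ there is $C_\delta$ such that $\|\widehat{\nabla\cL(\theta)}-\nabla\cL(\theta)\|\le C_\delta N^{-1/2}$ with probability at least $1-\delta$.
\end{enumerate}

Conditions (A) and (C) are among those of \citet{Arbel}. Condition (B) follows from their linear growth condition on $B$ and their moment condition on $\nu$.

Under (A), every $f\in\cH$ is continuously differentiable, and $x\mapsto\partial_ik(x,\cdot)$ is a continuous map into $\cH$ satisfying
\begin{equation}\label{eq:reproducing}
\partial_if(x)=\langle f,\partial_ik(x,\cdot)\rangle_\cH,\qquad
\|\partial_ik(x,\cdot)\|_\cH^2=\partial_i\partial_{i+d}k(x,x)\le\kappa^2
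\end{equation}
\citep[Lemma~4.34 and Corollary~4.36]{Steinwart}. In particular, $\|\nabla f(x)\|^2\le d\kappa^2\|f\|_\cH^2$.

\section{Proofs}\label{app:proofs}

\subsection{Expression of the Estimator}\label{app:expression}

\begin{proof}[Proof of Proposition~\ref{prop:expression}]
Define $R:\cH_M\to\R^q$ by $u^\top Rf=\langle B_u,\nabla f\rangle_N$. Let $Q$ be the self-adjoint positive definite operator on $\cH_M$ with $\langle f,Qf\rangle_\cH=\|\nabla f\|_N^2+\lambda\|f\|_\cH^2$. The maximum in \eqref{eq:Ghat} is attained at $Q^{-1}R^*u$, so $\hG=RQ^{-1}R^*$.

Write $\hat w$ for the estimator. Its definition and the first-order condition in \eqref{eq:estimator} read
\[
\epsilon D\hat w=\widehat{\nabla\cL(\theta)}+R\hat f,\qquad Q\hat f+R^*\hat w=0 .
\]
Eliminating $\hat f$ gives $(\hG+\epsilon D)\hat w=\widehat{\nabla\cL(\theta)}$.
\end{proof}

\subsection{Consistency Results}\label{app:consistency}

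We first deduce the theorem from Proposition~\ref{prop:metric}. We then prove the proposition, using the two lemmas of Appendix~\ref{app:auxiliary}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t=(\lambda+d/M)^{1/(2+2c)}$. Apply Proposition~\ref{prop:metric} with $u$ the sum or difference of the $s$th and $s'$th coordinate vectors, and with $g=f_s^t\pm f_{s'}^t$. By polarization this bounds every entry of $\hG-G$, so
\begin{equation}\label{eq:matrix}
\E\|\hG-G\|\lesssim\frac1{N\lambda}+t^2+\Big(\lambda+\frac dM\Big)t^{-2c}
=\frac1{N\lambda}+2\Big(\lambda+\frac dM\Big)^{\frac1{1+c}} .
\end{equation}
Put $w=\nabla^W\cL(\theta)$ and $\Gamma=\hG+\epsilon D-G$, and let $\eta>0$ be the least eigenvalue of $G$. Proposition~\ref{prop:expression} gives $(G+\Gamma)(\hat w-w)=\widehat{\nabla\cL(\theta)}-\nabla\cL(\theta)-\Gamma w$. Hence, whenever $\|\Gamma\|\le\eta/2$,
\begin{equation}\label{eq:inversion}
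\|\hat w-w\|\le\frac2\eta\Big(\|\widehat{\nabla\cL(\theta)}-\nabla\cL(\theta)\|+\|\hG-G\|\,\|w\|+\epsilon\|D\|\,\|w\|\Big).
\end{equation}
With probability at least $1-\delta$, we have both $\|\hG-G\|\le\frac2\delta\E\|\hG-G\|$ and the bound in (C) at level $\delta/2$. On this event, \eqref{eq:matrix} shows that $\|\Gamma\|\le\eta/2$ for large $N$, and \eqref{eq:inversion} gives (i).

In (ii) we have $\lambda\sim N^{-\frac{2+c}{4+c}}$, $d/M\lesssim\lambda$ and $\epsilon\lesssim N^{-\frac1{4+c}}$. The other three terms of $\Delta_N$ have orders
\[
N^{-\frac12},\qquad N^{-\frac2{4+c}},\qquad N^{-\frac{2+c}{1+c}\cdot\frac1{4+c}},
\]
and each is $o(N^{-\frac1{4+c}})$. Only these three carry constants depending on $\delta$ in \eqref{eq:inversion}, which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:metric}]
Write $\phi=\phi_u$ and $\xi=B_u-\phi$. We compare $u^\top\hG u$ with $\|\phi\|_N^2$, and then $\|\phi\|_N^2$ with its mean $u^\top Gu$.

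\emph{Completing the square.} By \eqref{eq:reproducing}, we have $\langle\xi,\nabla f\rangle_N=\langle e,f\rangle_\cH$ for all $f\in\cH$, where
\[
e=\frac1N\sum_{n=1}^N\zeta_n,\qquad \zeta_n=\sum_{i=1}^d\xi_i(Z_n)\,\partial_ik(X_n,\cdot).
\]
The $\zeta_n$ are independent and satisfy $\|\zeta_n\|_\cH^2\le d\kappa^2\|\xi(Z_n)\|^2$. They have mean zero because \eqref{eq:weak} holds on $\cH$ (Lemma~\ref{lem:weak}). Therefore $\E\|e\|_\cH^2\le d\kappa^2\|\xi\|_\nu^2/N$. Substituting $B_u=\phi+\xi$ in \eqref{eq:Ghat} gives
\[
u^\top\hG u-\|\phi\|_N^2=\max_{f\in\cH_M}\Big\{2\langle e,f\rangle_\cH-\lambda\|f\|_\cH^2-\|\phi-\nabla f\|_N^2\Big\}.
\]
Since $2|\langle e,f\rangle_\cH|\le\lambda\|f\|_\cH^2+\|e\|_\cH^2/\lambda$, it follows that, for every $f\in\cH_M$,
\[
-\frac{\|e\|_\cH^2}\lambda-2\lambda\|f\|_\cH^2-\|\phi-\nabla f\|_N^2
\ \le\ u^\top\hG u-\|\phi\|_N^2\ \le\ \frac{\|e\|_\cH^2}\lambda .
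\]
This holds for every realization, so we may take for $f$ the random function $g_M$ of Lemma~\ref{lem:nystrom}. Using $\|\phi-\nabla g_M\|_N^2\le2\|\phi-\nabla g\|_N^2+2\|\nabla(g-g_M)\|_N^2$ and taking expectations, we get
\begin{equation}\label{eq:first}
\E\big|u^\top\hG u-\|\phi\|_N^2\big|\le\frac{d\kappa^2\|\xi\|_\nu^2}{N\lambda}+2\|\phi-\nabla g\|_\nu^2+\Big(2\lambda+\frac{9d\kappa^2}M\Big)\|g\|_\cH^2 .
\end{equation}

\emph{A scalar average.} The variable $\|\phi(X)\|^2$ may have infinite variance, so we truncate it. Let $\tau=2d\kappa^2\|g\|_\cH^2$ and $W(x)=\min(\|\phi(x)\|^2,\tau)$. As $2\|\nabla g(x)\|^2\le\tau$, we have
\[
0\le\|\phi(x)\|^2-W(x)\le2\|\phi(x)-\nabla g(x)\|^2,\qquad W(x)^2\le\tau\|\phi(x)\|^2 .
\]
The mean absolute deviation of the sample mean of $W$ is at most its standard deviation. That of the sample mean of the remainder is at most twice its expectation. Thus
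\begin{equation}\label{eq:second}
\begin{aligned}
\E\big|\|\phi\|_N^2-\|\phi\|_\nu^2\big|
&\le\sqrt{\tau/N}\,\|\phi\|_\nu+4\|\phi-\nabla g\|_\nu^2\\
&\le\frac{d\kappa^2\|\phi\|_\nu^2}{N\lambda}+\lambda\|g\|_\cH^2+4\|\phi-\nabla g\|_\nu^2 ,
\end{aligned}
\end{equation}
by the inequality of arithmetic and geometric means. Adding \eqref{eq:first} and \eqref{eq:second} completes the proof.
\end{proof}

\subsection{Auxiliary Results}\label{app:auxiliary}

The first lemma supplies the function used in the lower bound. It is the ridge regression fit to the $M$ sampled partial derivatives of $g$.

\begin{lemma}\label{lem:nystrom}
Assume (A). For every $g\in\cH$ there is a random $g_M\in\cH_M$ with
\[
\|g_M\|_\cH\le\|g\|_\cH,\qquad \E\|\nabla(g-g_M)\|_N^2\le\frac{9d\kappa^2}{2M}\|g\|_\cH^2 .
\]
\end{lemma}

\begin{proof}
Condition on the data, so that only the list $\omega=((n_m,i_m))_{m\le M}$ is random. Put $v_m=\kappa^{-1}\partial_{i_m}k(X_{n_m},\cdot)$, which has norm at most one, and define
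\[
S=\sum_{m=1}^Mv_m\otimes v_m,\qquad r=(I+S)^{-1}g,\qquad g_M=g-r=Sr\in\cH_M .
\]
Expanding the squared norm of $g=r+Sr$ gives
\begin{equation}\label{eq:energy}
\|g\|_\cH^2=\|r\|_\cH^2+\|g_M\|_\cH^2+2\sum_{m=1}^M\langle r,v_m\rangle_\cH^2 .
\end{equation}
This proves the first claim and shows that the sampled derivatives of $r$ are small. We reach the other derivatives by an exchange.

Draw an independent uniform pair $(n',i')\in\{1,\dots,N\}\times\{1,\dots,d\}$, and form $\omega'$ by writing it over the $J$th entry of $\omega$. The position $J$ is chosen uniformly, with one exception: if sampling is without replacement and $n'=n_m$ for some $m$, we take $J=m$. In both schemes $J$ is uniform given $\omega$, since $\frac1N+(1-\frac MN)\frac1M=\frac1M$. Given two admissible lists that agree outside position $j$, the probability of passing from one to the other with $J=j$ is the same in both directions: it is $\frac1{dN}$ in the exceptional case and $\frac1{dNM}$ otherwise. As $\omega$ is uniform over admissible lists, $(\omega,J)$ and $(\omega',J)$ have the same law.

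Let $r'$ be defined from $\omega'$ as $r$ is from $\omega$. Put $v=v_J$, $v'=\kappa^{-1}\partial_{i'}k(X_{n'},\cdot)$ and $S_0=\sum_{m\ne J}v_m\otimes v_m$. Subtracting the equations for $r$ and $r'$ gives
\[
(I+S_0)(r-r')=\langle r',v'\rangle_\cH\,v'-\langle r,v\rangle_\cH\,v .
\]
Since $S_0$ is positive, $\|r-r'\|_\cH\le|\langle r',v'\rangle_\cH|+|\langle r,v\rangle_\cH|$, and so
\[
|\langle r,v'\rangle_\cH|\le2|\langle r',v'\rangle_\cH|+|\langle r,v\rangle_\cH| .
\]
The two inner products on the right have the same law, while on the left $v'$ is independent of $r$. By \eqref{eq:reproducing}, the triangle inequality in $L_2$ and \eqref{eq:energy},
\[
\frac{\E\|\nabla r\|_N^2}{d\kappa^2}=\E\langle r,v'\rangle_\cH^2\le9\,\E\langle r,v\rangle_\cH^2
=\frac9M\,\E\sum_{m=1}^M\langle r,v_m\rangle_\cH^2\le\frac9{2M}\|g\|_\cH^2 .\qedhere
\]
\end{proof}

The second lemma is a routine extension of the class of test functions.

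\begin{lemma}\label{lem:weak}
Under (A) and (B), equation \eqref{eq:weak} holds for every $f\in C^1(\Omega)$ with bounded gradient, and hence for every $f\in\cH$.
\end{lemma}

\begin{proof}
By dominated convergence, \eqref{eq:weak} passes to any limit in which the gradients converge pointwise and stay uniformly bounded. It therefore extends to smooth bounded $f$ with bounded gradient, through $f\,\chi(\cdot/j)$ with $\chi\in C_c^\infty(\R^d)$ equal to one near the origin and $j\to\infty$. Boundedness of $f$ is then removed through $j\tanh(f/j)$. Finally, let $f$ be only $C^1$, and take a locally finite partition of unity $(\psi_l)_{l\ge1}$ in $C_c^\infty(\Omega)$. Mollify each $\psi_lf$ so finely that its gradient changes by at most $2^{-l}/j$ and the supports remain locally finite in $\Omega$. The sum is smooth, and its gradient is uniformly within $1/j$ of $\nabla f$.
\end{proof}

\section{On the Boundary Condition}\label{app:boundary}

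Definition~2 of \citet{Arbel} prescribes the Neumann condition, and their proof, like ours, uses \eqref{eq:weak} for all $f\in\cH$. They also describe $\phi_u$ through test functions in $C_c^\infty(\Omega)$. The two descriptions agree when $\Omega=\R^d$. We check here that, on other domains, nothing is lost by following the first.

Suppose that $\phi_u$ is instead defined as the orthogonal projection of $B_u$ onto the closure of $\nabla C_c^\infty(\Omega)$ in $L_2(\nu)^d$. Let $\tilde\phi_u$ be its projection onto the closure of $\nabla\cH$, and let $\widetilde G$ be the corresponding Gram matrix. The proof of Proposition~\ref{prop:metric} applies unchanged to $\tilde\phi_u$. It shows that $\hG\to\widetilde G$ in probability when $\lambda\to0$, $N\lambda\to\infty$ and $M\to\infty$. Assumption~\ref{ass:approx} places $\phi_u$ in the closure of $\nabla\cH$, so $\langle\tilde\phi_u,\phi_u\rangle_\nu=\langle B_u,\phi_u\rangle_\nu=\|\phi_u\|_\nu^2$ and
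\[
u^\top(\widetilde G-G)u=\|\tilde\phi_u-\phi_u\|_\nu^2 .
\]
If $\widetilde G=G$, then \eqref{eq:weak} holds on $\cH$ and our proof of Theorem~\ref{thm:main} applies. Otherwise the estimator converges to $\widetilde G^{-1}\nabla\cL(\theta)$, which differs from $G^{-1}\nabla\cL(\theta)$ unless $\nabla\cL(\theta)$ lies in a proper subspace.

The second case does occur. Take $\Omega=(0,1)$, $\nu$ uniform, $h_\theta(z)=z+\theta z(1-z)$ at $\theta=0$, and $k(x,y)=(1+xy)^3$. The Neumann solution is $x(1-x)$, with squared norm $1/30$. Compactly supported test functions give $x(1-x)-\frac16$, with squared norm $1/180$. Both are gradients of elements of $\cH$, and $\hG\to1/30$. The Neumann condition is therefore needed for the theorem to hold on general domains.

\end{document}
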